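\documentclass[11pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Mixed Linear Quadratic Problems with a Controlled Time Horizon:\\
Dimension Reduction, Complexity and Undecidability}
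\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the \emph{mixed linear quadratic} (MLQ) problem of Huang, Li and Yong, a linear system driven by one Brownian motion passes to a second stage at a stopping time. This time is chosen together with a control, here unconstrained, that enters the drift and the diffusion. We assume the standard definiteness conditions and fix bounds on the horizon, the initial state, the coefficients and the inverse control weights. We also fix a polynomial bound on the covering numbers of the range of the coefficients, which may be random. The problem can then be projected on subspaces of dimension $\mathrm{poly}(1/\e)$, whatever the state and control dimensions, with error at most $\e$ at the given initial state for all stopping times at once. For deterministic, rational, piecewise linear coefficients with a fixed Lipschitz bound, an $\e$-optimal stopping time is computed in time $\mathrm{poly}(\text{input length},1/\e)+2^{\mathrm{poly}(1/\e)}$. In the same class, approximating the value is PSPACE-complete, and under the exponential time hypothesis an exponential in a power of $1/\e$ is necessary. Finally, for one fixed problem with constant coefficients, it is undecidable from the initial state whether some deterministic time is optimal.
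\end{abstract}

\section{Preliminary and Problem Formulation}

Throughout, $W(\cdot)$ is a scalar Brownian motion, $\mathbb F=\{\cF_t\}$ is its augmented filtration, and time runs over $[0,1]$. A controller selects an $\mathbb F$-stopping time $\tau\le1$ and a progressively measurable $\R^m$-valued process $u(\cdot)$ with $\|u\|^2=\E\int_0^1|u|^2dt<\infty$. With $I_1=[0,\tau]$ and $I_2=[\tau,1]$, the states $X_i(t)\in\R^{n_i}$ satisfy
\begin{equation}\label{state}
\left\{\begin{aligned}
&dX_i=(A_iX_i+B_iu)\,dt+(C_iX_i+D_iu)\,dW,\qquad t\in I_i,\quad i=1,2,\\
&X_1(0)=x,\qquad X_2(\tau)=K(\tau)X_1(\tau),
\end{aligned}\right.
\end{equation}
and the cost is
\begin{equation}\label{cost}
\begin{aligned}
J(x;u,\tau)=\E\Big\{&\sum_{i=1}^2\int_{I_i}\big[\ip{Q_iX_i}{X_i}+\ip{R_iu}{u}\big]dt\\
&+\ip{G_1(\tau)X_1(\tau)}{X_1(\tau)}+\ip{G_2X_2(1)}{X_2(1)}\Big\}.
\end{aligned}
\end{equation}
This is the model of Huang, Li and Yong \cite{HLY}. We omit their factor $\frac12$ and write $X_2$ for the whole state of the second stage.

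\medskip
\noindent\fbox{\textbf{Problem (MLQ)}}\quad Put $V^\tau(x)=\inf_uJ(x;u,\tau)$. Determine $V(x)=\inf_\tau V^\tau(x)$, and find stopping times that attain or approach this infimum.
\medskip

We call $\tau$ \emph{optimal} if $V^\tau(x)=V(x)$, and \emph{$\e$-optimal} if $V^\tau(x)\le V(x)+\e$. The second stage is \emph{idle} if $n_2=1$, $R_2=I$, and $K$ and all other coefficients with index $2$ vanish. One then takes $u=0$ after $\tau$, and Problem (MLQ) is an LQ problem with the option to stop.

For fixed $\tau$, \cite[Theorem 3.1]{HLY} gives the optimal feedback and the formula $V^\tau(x)=\ip{P_1^\tau(0)x}{x}$ in terms of two stochastic Riccati equations. What is left is the \emph{optimal time problem}, that of minimizing over $\tau$. For deterministic coefficients, \cite[Proposition 4.2]{HLY} asserts that deterministic times suffice. The whole problem would then reduce to a search over one family of ordinary Riccati equations. This is true for $n_1=1$ (Remark \ref{scalar}), the case studied in \cite[Section 5]{HLY}. It fails already for $n_1=2$.

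\begin{example}
The process $X_1=(\cos W,\sin W)$ solves an uncontrolled linear equation with constant coefficients. Take $Q_1=0$, $R_1=1$, $G_1=\mathrm{diag}(1,0)$ and an idle second stage, so that $V^\tau=\E\cos^2W(\tau)$. For deterministic $r$ we have $V^r=(1+e^{-2r})/2$, which is smallest at $r=1$. The time $1\wedge\inf\{t:|W(t)|=\pi/2\}$ is strictly better.
\end{example}

Our aim is to determine how far the optimal time problem can be solved in arbitrary dimension. Fix an integer $L\ge1$. Matrices carry the operator norm. We use the following hypotheses.

\medskip
\textbf{(H1)} The coefficients are progressively measurable ($G_2$ is $\cF_1$-measurable) and have norm at most $L$. The weights are symmetric, with $Q_i,G_i\ge0$ and $R_i\ge L^{-1}I$. Also $|x|\le1$.

\smallskip
\textbf{(H2)} For some integer $d\ge1$ and each $j\ge1$, there is a set $\cM_j$ of at most $2^{dj}$ constant matrices with the following property. Every value of every coefficient lies within $L2^{-j}$ of a member of $\cM_j$ that acts between the same spaces.

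\smallskip
\textbf{(H3)} The coefficients are deterministic and $L$-Lipschitz in $t$.
\medskip

Hypothesis (H3) implies (H2) with $d=5$: take the values of the fifteen coefficients at the positive multiples of $2^{-j}$. Hypothesis (H2) also covers Lipschitz functions of any bounded, progressively measurable, finite-dimensional factor process.

An \emph{$L$-instance} $\cI$ is a set of data satisfying (H1) and (H3), in which $x$ is rational and the coefficients are piecewise linear, with rational breakpoints and rational values there. The matrices are listed entry by entry, and $|\cI|$ is the length of this description. In algorithmic statements, $1/\e\ge2$ is an integer written in unary.

\medskip
\noindent\fbox{\textbf{Problem (GAP)}}\quad Given an $L$-instance, $\e$ and a rational $\gamma$, decide whether $V(x)\le\gamma$ or $V(x)\ge\gamma+\e$, it being promised that one of the two holds.
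\medskip

We prove four results.

\begin{itemize}
\item \emph{The effective dimension is bounded in terms of the accuracy} (Theorem \ref{reduction}). Under (H1)--(H2), there is a projected MLQ problem of total dimension at most $\e^{-c}$, $c=c(L,d)$, that reproduces $V^\tau(x)$ within $\e$ for every $\tau$. Model reduction has been studied for stochastic LQ control by Becker, Hartmann, Redmann and Richter \cite{BHRR}, and for optimal stopping by Redmann \cite{Re}. There the attainable dimension depends on how reducible the given system is. We assume no stability, low rank or decay of singular values. The proof combines Krylov spaces of matrix words, as used for bilinear systems \cite{BS}, with the exponential weights of Combes and Thomas \cite{CT}.

\item \emph{The problem can be solved without a curse of dimensionality} (Theorem \ref{algorithm}). For $L$-instances, the value up to $\e$ and an $\e$-optimal time are computed in time $(|\cI|/\e)^c+2^{\e^{-c}}$, $c=c(L)$. The classical approach to combined control and stopping is a variational inequality on the full state space \cite{Kr}. The closest dimension-free result that we know of is that of Chen and Goldberg \cite{CG}, for discrete-time stopping without control. Here an unbounded control of any dimension acts on both drift and diffusion.

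\item \emph{The dependence on the accuracy is intrinsic} (Theorem \ref{hardness}). Problem (GAP) is PSPACE-complete. Under the exponential time hypothesis (ETH) \cite{IP}, which implies that 3-SAT in $N$ variables cannot be solved in time $2^{o(N)}$, the term $2^{\e^{-c}}$ is optimal up to the value of $c$. One scalar control and additive noise suffice. PSPACE-hardness also holds for constant coefficients, if their entries may be as large as $1/\e$. Hardness is classical for games against nature \cite{Pa} and for partially observed decision processes \cite{PT}. The recent hardness theorem for ordinary LQ control in \cite{SL} concerns succinctly described systems. Our systems are explicit and fully observed.

\item \emph{There is no effective test for the optimality of deterministic times} (Theorem \ref{undecidable}). For one fixed problem with constant rational coefficients, this question is undecidable from the initial state. So is the question whether one of the trivial times $0$ and $1$ is optimal, for which \cite[Section 5]{HLY} gives necessary conditions in the scalar case.
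\end{itemize}

We make no attempt to match the exponents in the upper and lower bounds, and we do not claim that the algorithm is practical. The existence of an optimal pair is never needed.

Section 2 reduces the dimension, and Section 3 passes to a finite tree and gives the algorithm. Section 4 embeds games against nature in Problem (MLQ). Section 5 proves undecidability. In Sections 2 and 3, the constants in $\lesssim$ and $O(\cdot)$ depend only on $L$, and in particular not on $n_1,n_2,m$ or $\tau$.

\section{Reduction of Random-Duration Linear Quadratic Problems}

Let (H1)--(H2) hold. For $X=(X_1,X_2)$ put $\|X\|_*^2=\sum_i\E\sup_{I_i}|X_i|^2$. Suppose that $X$ solves a system of the form \eqref{state} with coefficients of norm at most $2L$, with terms $f$ and $g$ added to the drift and the diffusion, and with an $\cF_\tau$-measurable term $\zeta$ added to $X_2(\tau)$. The inequalities of Doob and Gronwall, whose constants do not involve the dimension, give
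\begin{equation}\label{basic}
\|X\|_*\lesssim|X_1(0)|+\|u\|+\|f\|+\|g\|+(\E|\zeta|^2)^{1/2}.
\end{equation}
In particular, a change of size $\delta$ in the coefficients changes the state by $O(\delta)(|X_1(0)|+\|u\|)$. Since
\begin{equation}\label{coercive}
J(x;u,\tau)\ge L^{-1}\|u\|^2,\qquad J(x;0,\tau)\lesssim1,
\end{equation}
only controls with $\|u\|\lesssim1$ matter. Hence a change of size $\delta$ in the data, within (H1), changes each $V^\tau(x)$ by $O(\delta)$. For fixed $\tau$ the cost is uniformly convex in $u$, so it has a unique minimizer.

Form the orthogonal sum $H=\R^{n_1}\oplus\R^{n_2}\oplus\R^m$. Each coefficient, and each member of $\cM_j$, maps one summand into one summand. We extend it by zero to $H$. Call the members of $\cM_j$ and their transposes \emph{letters of weight $j$}, and define
\[
E_i=\mathrm{span}\big\{M_1\cdots M_kx\bigm| k\ge0,\ M_1,\dots,M_k\text{ are letters of total weight}\le i\big\},\qquad i\ge0.
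\]
An integer $i$ has at most $2^i$ compositions, and there are at most $2^{(d+1)j}$ letters of weight $j$. So at most $2^{(d+2)i}$ words have weight $i$, and
\begin{equation}\label{dim}
\dim E_\ell\le2^{(d+3)\ell},\qquad\ell\ge1.
\end{equation}
Each generating vector lies in one summand of $H$. The orthogonal projection $\Pi_i$ on $E_i$ therefore preserves the three summands.

Fix $\ell\ge1$ and write $\Pi=\Pi_\ell$. The \emph{reduced problem} is Problem (MLQ) on the spaces $\Pi\R^{n_1},\Pi\R^{n_2},\Pi\R^m$, with each coefficient $M$ replaced by $\Pi M\Pi$ and with the same initial state. It satisfies (H1). Its values are denoted by $\widehat V^\tau(x)$.

To compare the two problems, put $S_0=\Pi_0$, $S_i=\Pi_i-\Pi_{i-1}$ for $1\le i\le\ell$, and $S_{\ell+1}=I-\Pi$. For $0<\alpha\le\frac12$ define
\[
\Gamma=\sum_{i=0}^{\ell+1}e^{\alpha i}S_i .
\]
This operator is symmetric, preserves the summands, commutes with $\Pi$ and fixes $x$. Moreover,
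\begin{equation}\label{tail}
\|(I-\Pi)\Gamma^{-1}\|\le e^{-\alpha\ell}.
\end{equation}

\begin{lemma}\label{weight}
Every value $M$ of every coefficient, of the original or of the reduced problem, satisfies $\|\Gamma M\Gamma^{-1}-M\|+\|\Gamma^{-1}M\Gamma-M\|\lesssim\alpha$.
\end{lemma}

\begin{proof}
Since $\Gamma$ commutes with $\Pi$, it is enough to treat the original problem. We claim that
\[
\|S_kMS_i\|\le2L\,2^{-|k-i|}.
\]
This is obvious if $|k-i|\le1$. If $j=k-i-1\ge1$, choose $M'\in\cM_j$ with $\|M-M'\|\le L2^{-j}$. Then $M'E_i\subset E_{k-1}$, so $S_kM'S_i=0$, and the claim follows. For $i-k\ge2$, use the transposes.

For fixed $j$, the terms of $\sum_iS_{i+j}MS_i$ act on orthogonal subspaces and have orthogonal ranges. This sum therefore has norm at most $2L2^{-|j|}$. Because $e^{1/2}<2$,
\[
\|\Gamma^{\pm1}M\Gamma^{\mp1}-M\|\le2L\sum_{j\in\mathbb Z}|e^{\pm\alpha j}-1|\,2^{-|j|}
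\le2L\alpha\sum_{j\in\mathbb Z}|j|\,e^{|j|/2}2^{-|j|}\lesssim\alpha.\qedhere
\]
\end{proof}

\begin{lemma}\label{local}
There is $\alpha=\alpha(L)>0$ such that, for all $\ell$ and $\tau$, the minimizer $u$ of $J(x;\cdot,\tau)$ and its state $X$ satisfy $\|\Gamma u\|+\|\Gamma X\|_*\lesssim1$. The same holds for the reduced problem.
\end{lemma}

\begin{proof}
Take $\alpha$ so small that all conjugated coefficients in Lemma \ref{weight} have norm at most $2L$. Let $\mathcal B$ be the symmetric bilinear form on pairs (state, control) whose quadratic form is \eqref{cost}. Put $w=\Gamma u$, and let $Y$ be the state with initial value $0$ and control $\Gamma w$. Optimality gives
\begin{equation}\label{first}
\mathcal B\big((X,u),(Y,\Gamma w)\big)=0.
\end{equation}
The process $X^+=\Gamma X$ solves \eqref{state} with coefficients $\Gamma M\Gamma^{-1}$, control $w$ and initial value $x$. The process $Y^-=\Gamma^{-1}Y$ solves it with coefficients $\Gamma^{-1}M\Gamma$, control $w$ and initial value $0$. For each state weight $M$ we have $\ip{MX}{Y}=\ip{\Gamma M\Gamma^{-1}X^+}{Y^-}$. Likewise $\ip{R_iu}{\Gamma w}=\ip{\Gamma R_i\Gamma^{-1}w}{w}$.

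In the unconjugated system, let $X^0$ be the state with initial value $x$ and control $0$, and $Y^w$ the state with initial value $0$ and control $w$. By Lemma \ref{weight} and \eqref{basic},
\[
\|X^+-X^0-Y^w\|_*\lesssim\alpha(1+\|w\|),\qquad\|Y^--Y^w\|_*\lesssim\alpha\|w\|.
\]
Thus \eqref{first} becomes
\[
0=J(0;w,\tau)+\mathcal B\big((X^0,0),(Y^w,w)\big)+O(\alpha)(1+\|w\|)\|w\|.
\]
The first term is at least $L^{-1}\|w\|^2$ and the second is $O(\|w\|)$. For small $\alpha$ this forces $\|w\|\lesssim1$. Then $\|X^+\|_*\lesssim1$ by \eqref{basic}. The argument used only (H1) and Lemma \ref{weight}, so it applies to the reduced problem too.
\end{proof}

\begin{theorem}\label{reduction}
Let \textup{(H1)--(H2)} hold and $0<\e\le\frac12$. There is $\ell=O(\log(1/\e))$ such that the reduced problem has total dimension at most $\e^{-c}$, with $c=c(L,d)$, and
\[
|V^\tau(x)-\widehat V^\tau(x)|\le\e\qquad\text{for every stopping time }\tau.
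\]
Moreover, the optimal control $\widehat u$ of the reduced problem for $\tau$ satisfies $J(x;\widehat u,\tau)\le V^\tau(x)+2\e$.
\end{theorem}

\begin{proof}
Take $\alpha$ from Lemma \ref{local} and put $\delta=e^{-\alpha\ell}$. On pairs with values in $E_\ell$, the quadratic forms of the two problems coincide.

Let $(X,u)$ be optimal for $\tau$ in the original problem. By Lemma \ref{local} and \eqref{tail},
\[
\|(I-\Pi)X\|_*+\|(I-\Pi)u\|\lesssim\delta.
\]
The pair $(\Pi X,\Pi u)$ solves the reduced system up to added terms of the forms $\Pi M(I-\Pi)X$ and $\Pi M(I-\Pi)u$. By \eqref{basic}, the reduced state for the control $\Pi u$ is within $O(\delta)$ of $X$. Hence $\widehat V^\tau(x)\le V^\tau(x)+O(\delta)$.

Conversely, let $(\widehat X,\widehat u)$ be optimal for $\tau$ in the reduced problem. It solves the original system up to added terms $-(I-\Pi)M\widehat X$ and $-(I-\Pi)M\widehat u$. These are $O(\delta)$ by \eqref{tail} and the two lemmas, since
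\[
(I-\Pi)M=\big[(I-\Pi)\Gamma^{-1}\big]\big[\Gamma M\Gamma^{-1}\big]\Gamma.
\]
So $V^\tau(x)\le J(x;\widehat u,\tau)\le\widehat V^\tau(x)+O(\delta)$. Choose $\ell$ so that both errors are at most $\e$, and apply \eqref{dim}.
\end{proof}

\section{Approximation of the Optimal Time Problem}

Let (H1) and (H3) hold. Let $P(\cdot)$ solve the Riccati equation of the second stage,
\begin{equation}\label{riccati}
\left\{\begin{aligned}
&\dot P+PA_2+A_2^TP+C_2^TPC_2+Q_2\\
&\qquad-(PB_2+C_2^TPD_2)(R_2+D_2^TPD_2)^{-1}(B_2^TP+D_2^TPC_2)=0,\\
&P(1)=G_2.
\end{aligned}\right.
\end{equation}
It is classical that $P$ exists and that $\ip{P(t)y}{y}$ is the optimal cost of that stage from $(t,y)$ \cite[Chapter 6]{YZ}. Comparison with the zero control gives $P\ge0$ and $\|P\|\lesssim1$, whence $\|\dot P\|\lesssim1$. Thus $G=G_1+K^TPK\ge0$ has norm and Lipschitz constant $O(1)$. We drop the index $1$ from the other coefficients. Completing the square on $[\tau,1]$, as in \cite{HLY}, gives $V^\tau(x)=\inf_uJ_0(u,\tau)$, where
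\[
J_0(u,\tau)=\E\Big\{\int_0^\tau\big[\ip{QX}{X}+\ip{Ru}{u}\big]dt+\ip{G(\tau)X(\tau)}{X(\tau)}\Big\}.
\]

We have no time regularity for nearly optimal controls, and they enter the diffusion. For this reason we take the increments of $\int u\,dW$ as the discrete controls.

Let $h=1/N$, $t_k=kh$ and $\Delta W_k=W(t_{k+1})-W(t_k)$. From now on in this section, $A_k=A(t_k)$, and similarly for $B,C,D,Q,R,G$. Divide $\R$ into $N^2$ consecutive intervals of equal probability under the law of $\Delta W_k$, and let $i_k$ be the index of the interval containing $\Delta W_k$. Choose $w(i)\in h\mathbb Z$ within $h$ of $\E[\Delta W_k\,|\,i_k=i]$, with $w(N^2+1-i)=-w(i)$. Put $w_k=w(i_k)$. Then
\begin{equation}\label{quant}
\E w_k=0,\qquad\E|\Delta W_k-w_k|^2\lesssim h^2,\qquad\E w_k^2\lesssim h,\qquad|w_k|\lesssim1.
\end{equation}
For the second bound, truncate $\Delta W_k$ at $\pm1$. This costs at most $(\E|\Delta W_k|^4)^{1/2}=\sqrt3h$ in $L^2$. The oscillations of the truncated variable over the $N^2$ intervals add up to at most $2$, so it is within $2h$ in $L^2$ of a function of $i_k$. The last two bounds follow from $\E w_k^4\lesssim h^2$ and $w_k^4\le N^2\E w_k^4$.

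Consider a filtration $\{\cG_k\}$ such that $i_k$ is $\cG_{k+1}$-measurable and independent of $\cG_k$, and write $\E_k=\E[\,\cdot\,|\cG_k]$. A \emph{discrete strategy} consists of a stopping time $\nu\le N$ and $\cG_{k+1}$-measurable vectors $\theta_k\in\R^m$ with $\E_k\theta_k=0$ and $\|\theta\|^2=\sum_k\E|\theta_k|^2<\infty$. Its state and cost are
\begin{gather}
x_{k+1}=x_k+hA_kx_k+w_kC_kx_k+B_k\E_k[w_k\theta_k]+D_k\theta_k,\qquad x_0=x,\label{disc}\\
J_h(\theta,\nu)=\E\Big\{\sum_{k<\nu}\big[h\ip{Q_kx_k}{x_k}+\ip{R_k\theta_k}{\theta_k}\big]+\ip{G_\nu x_\nu}{x_\nu}\Big\}.\notag
\end{gather}
If an adapted sequence $y_k$ satisfies \eqref{disc} with an added term $r_k$, the discrete inequalities of Doob and Gronwall give
\begin{equation}\label{stab}
\E\max_k|x_k|^2\lesssim1+\|\theta\|^2,\qquad
\E\max_k|y_k-x_k|^2\lesssim\E\max_j\Big|\sum_{k<j}r_k\Big|^2.
\end{equation}
Let $V_h$ be the infimum of $J_h$ for $\cG_k=\cF_{t_k}$, and $V_h^{\rm tree}$ the infimum for $\cG_k=\sigma(i_0,\dots,i_{k-1})$. As in \eqref{coercive}, only strategies with $\|\theta\|\lesssim1$ matter.

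\begin{lemma}\label{time}
Let $\cG_k=\cF_{t_k}$ and $\theta_k=\int_{t_k}^{t_{k+1}}u\,dW$. For every $\nu$,
\[
|J_0(u,t_\nu)-J_h(\theta,\nu)|\lesssim\sqrt h\,(1+\|u\|^2).
\]
Moreover, $|V(x)-V_h|\lesssim\sqrt h$.
\end{lemma}

\begin{proof}
Let $\int$ denote integration over $[t_k,t_{k+1}]$. By It\^o's isometry, $\E_k[\Delta W_k\theta_k]=\E_k\int u\,dt$. So $y_k=X(t_k)$ satisfies \eqref{disc} with the added term
\begin{align*}
r_k={}&\int\big[AX-A_ky_k+(B-B_k)u\big]dt+\int\big[CX-C_ky_k+(D-D_k)u\big]dW\\
&+B_k\Big(\int u\,dt-\E_k\int u\,dt\Big)+(\Delta W_k-w_k)C_ky_k+B_k\E_k\big[(\Delta W_k-w_k)\theta_k\big].
\end{align*}
Each of the five terms contributes $O(h)(1+\|u\|^2)$ to the last expectation in \eqref{stab}. For the first two, use (H3) and
\[
\sum_k\E\int|X(t)-y_k|^2dt\lesssim h(1+\|u\|^2).
\]
The third and fourth are martingale differences, with total variances $O(h)\|u\|^2$ and $O(Nh^2)(1+\|u\|^2)$. By \eqref{quant}, the fifth has norm $O(h)(\E_k|\theta_k|^2)^{1/2}$, and the sum of these norms has second moment $O(Nh^2)\|u\|^2$.

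Thus $\E\max_k|X(t_k)-x_k|^2\lesssim h(1+\|u\|^2)$. Also $\E_k\ip{R_k\theta_k}{\theta_k}=\E_k\int\ip{R_ku}{u}dt$ and $\{k<\nu\}\in\cF_{t_k}$. This proves the first assertion.

By martingale representation, every $\theta$ arises from some $u$ with $\|u\|=\|\theta\|$. Finally, given $(u,\tau)$, set $u=0$ after $\tau$ and round $\tau$ up to the grid. The stopped state changes by $O(\sqrt h)(1+\|u\|)$ in $L^2$, and $J_0$ by $O(\sqrt h)(1+\|u\|^2)$. The second assertion follows.
\end{proof}

The next step samples a random tree, a device familiar from sparse sampling \cite{KMN}. We use it only in the proof, and the resulting algorithm is deterministic.

\begin{lemma}\label{tree}
$V_h\le V_h^{\rm tree}\le V_h+O(\sqrt h)$.
\end{lemma}

\begin{proof}
A tree strategy is also a strategy for $\{\cF_{t_k}\}$, with the same state. This gives the first inequality.

Let $(\theta,\nu)$ be a strategy for $\{\cF_{t_k}\}$ with $\|\theta\|\lesssim1$. Express it through Borel functions of the path pieces $\omega_k=(W(t_k+t)-W(t_k))_{t\le h}$. To each sequence $(j_0,\dots,j_k)$ of indices attach an independent piece $\omega(j_0,\dots,j_k)$, whose law is Wiener measure conditioned on the endpoint lying in the $j_k$-th interval. Let $\mathcal S$ be the $\sigma$-field of all these pieces. Draw independent uniform indices $i_0,\dots,i_{N-1}$, independently of $\mathcal S$, and set $\omega_k=\omega(i_0,\dots,i_k)$. These pieces are independent with Wiener law. They carry a copy of $(\theta,\nu)$ and of its state $x_k$, for the filtration $\cH_k=\sigma(\omega_0,\dots,\omega_{k-1})$.

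Put $\cG_k=\mathcal S\vee\sigma(i_0,\dots,i_{k-1})$. For a square integrable vector $\varphi=\varphi(\omega_0,\dots,\omega_k)$, the variable $\E[\varphi|\cG_k]$ is an average of $N^2$ terms that are conditionally independent given $\cH_k$. Hence
\begin{equation}\label{sample}
\E\big|\E[\varphi|\cG_k]-\E[\varphi|\cH_k]\big|^2\le N^{-2}\,\E|\varphi|^2.
\end{equation}
Set $\theta'_k=\theta_k-\E[\theta_k|\cG_k]$. Then $(\theta',\nu)$ is a strategy for $\{\cG_k\}$, and $\|\theta-\theta'\|\lesssim h$. The sequence $x_k$ satisfies the state equation of this strategy with the added term
\[
r_k=D_k\E[\theta_k|\cG_k]+B_k\big(\E[w_k\theta_k|\cH_k]-\E[w_k\theta_k|\cG_k]\big).
\]
By \eqref{quant} and \eqref{sample}, $\E(\sum_k|r_k|)^2\le N\sum_k\E|r_k|^2\lesssim h$. So \eqref{stab} gives $J_h(\theta',\nu)\le J_h(\theta,\nu)+O(\sqrt h)$. Conditionally on $\mathcal S$, the pair $(\theta',\nu)$ is a tree strategy. Therefore $J_h(\theta',\nu)\ge V_h^{\rm tree}$.
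\end{proof}

\begin{theorem}\label{algorithm}
Fix $L$. For an $L$-instance $\cI$ and an accuracy $\e$, deterministic algorithms compute
\begin{enumerate}
\item[\textup{(i)}] the value $V(x)$ within $\e$, in space polynomial in $|\cI|/\e$;
\item[\textup{(ii)}] the value $V(x)$ within $\e$ and an $\e$-optimal stopping time, in time $(|\cI|/\e)^c+2^{\e^{-c}}$, where $c=c(L)$.
\end{enumerate}
The stopping time is given as a table indexed by $(i_0,\dots,i_{N-1})$, with $N=O(\e^{-2})$.
\end{theorem}

\begin{proof}
(i) Let $N$ be a large multiple of $\e^{-2}$. The numbers $w(i)$ are found in polynomial time by numerical integration. The vector field of \eqref{riccati} is Lipschitz in a neighborhood of the solution, with radius and constant depending only on $L$. Euler's method with rounding therefore gives rational approximations of the $G_k$, within $O(h)$, in polynomial time. Adding $O(h)I$ keeps them nonnegative. Using them in place of the $G_k$ changes the tree value by $O(h)$.

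An action at a node of the tree is a list of vectors $\theta(1),\dots,\theta(N^2)$ with sum zero. Every node has probability at least $N^{-2N}$, so $\|\theta\|\lesssim1$ implies $|\theta(i)|\lesssim N^N$. Round all but the last vector of each action to the lattice of mesh $1/(mN^3)$, and adjust the last so that the sum is zero. Each vector moves by at most $h$, so $\theta$ moves by at most $\sqrt h$ in norm. At the price $O(\sqrt h)$, we may thus restrict the actions to a finite set $\Theta$ whose members have $\mathrm{poly}(m,N)$ bits.

The value of the restricted problem is $U_0(x)$, where $U_N(y)=\ip{G_Ny}{y}$ and
\begin{equation}\label{dp}
U_k(y)=\min\Big\{\ip{G_ky}{y},\ h\ip{Q_ky}{y}+\min_{\theta\in\Theta}\frac1{N^2}\sum_{i=1}^{N^2}\big[\ip{R_k\theta(i)}{\theta(i)}+U_{k+1}(y^{\theta,i})\big]\Big\}.
\end{equation}
Here $y^{\theta,i}$ is the successor of $y$ under \eqref{disc} when $i_k=i$. By Lemmas \ref{time} and \ref{tree}, $|U_0(x)-V(x)|\lesssim\sqrt h$. Evaluate \eqref{dp} depth first, in exact arithmetic. The depth is $N$, and all numbers involved have polynomially many bits over a common denominator. Polynomial space therefore suffices.

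Following the minimizers in \eqref{dp} produces a tree strategy $(\theta,\nu)$. Then $t_\nu$ is an $\mathbb F$-stopping time, and Lemma \ref{time} gives $V^{t_\nu}(x)\le V(x)+O(\sqrt h)$.

(ii) First apply Theorem \ref{reduction}, with $\cM_j$ formed by the values of the coefficients at the positive multiples of $2^{-j}$. The $\mathrm{poly}(1/\e)$ vectors spanning $E_\ell$ are rational. They, and orthogonal rational bases of the three summands of $E_\ell$, are computed in time $\mathrm{poly}(|\cI|/\e)$.

Express the reduced data in the corresponding orthonormal bases. Evaluate them on the mesh $\e$, round them within $\e$ in norm, and interpolate linearly. In rounding, keep the weights symmetric and $|x|\le1$, and add $\e I$ to the weights. The result is an $O(1)$-instance of length $\mathrm{poly}(1/\e)$, whose values differ from $V^\tau(x)$ by $O(\e)$ for all $\tau$.

Run the algorithm of (i) on this instance and tabulate $\nu$. This takes time $2^{\mathrm{poly}(1/\e)}$. Since the approximation is uniform in $\tau$, the time $t_\nu$ is $O(\e)$-optimal for $\cI$. Dividing $\e$ by a constant finishes the proof.
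\end{proof}

\begin{remark}\label{scalar}
Let $n_1=1$. With unrestricted actions, the functions in \eqref{dp} have the form $U_k(y)=p_ky^2$, by homogeneity. The first $k$ with $p_k=G_k$ is then an optimal time on the tree, and it is deterministic. Letting $h\to0$ gives $V(x)=\inf_{r\in[0,1]}V^r(x)$ under (H1) and (H3).
\end{remark}

\section{The Equivalence with Games Against Nature}

Consider a formula in variables $z_1,\dots,z_N\in\{\pm1\}$ that is a conjunction of $M$ clauses. Each clause is a disjunction of three literals $(i,e)$, meaning $z_i=e$. The variables are set in order. Those with index in a given set $\cN$ are fair coin tosses, and the others are chosen by a player who sees the past. Let $\val$ be the largest probability of satisfying the formula. We use the following known result.

\begin{quote}
\emph{For every language in PSPACE there is a polynomial-time map from words to such games, with $\val=1$ for words in the language and $\val\le\frac12$ for all other words.}
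\end{quote}

This is Shamir's theorem \cite{Sh}, in its public-coin form with perfect completeness, with the verifier's computation written as a formula whose auxiliary variables are chosen last; see \cite{CFLS}. By backward induction, $\val$ also bounds the probability of success of any sequence $z_i$ adapted to a filtration $\{\cG_i\}$, provided that $z_i$ is a fair sign independent of $\cG_{i-1}$ for $i\in\cN$.

We simulate the game in three steps. A sum of convex rewards forces the control to play signs. A large independent noise then turns this sum into the expectation of a single maximum. Finally, the stopping time takes that maximum.

Put $s=N+M$ and $\eta=1/(4s^3)$, and let $\chi_i$ be the indicator of $i\in\cN$. For $v,\xi\in\R^N$ define
\[
\varphi_i=|v_i+\chi_i\xi_i|\quad(i\le N),\qquad
\varphi_{N+j}=\eta\max_{(i,e)\in\text{clause }j}ev_i\quad(j\le M),
\]
\[
\Phi(v,\xi)=\sum_{j=1}^s\varphi_j-\tfrac12|v|^2,\qquad\Phi_*=\tfrac N2+|\cN|\sqrt{2/\pi}+\eta M.
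\]
Each $\varphi_j$ is a maximum of three linear forms, repetitions allowed, and $|\varphi_j|\le|v|+|\xi|$.

\begin{lemma}\label{game}
Let $v_i$ and $\xi_i$ be square integrable and $\cG_i$-measurable, with $\xi_i$ standard normal and independent of $\cG_{i-1}$. If $\val\le\frac12$, then $\E\Phi\le\Phi_*-3\eta/8$. If $\val=1$, then $\E\Phi=\Phi_*$ for suitable signs $v_i=v_i(\xi_1,\dots,\xi_i)$.
\end{lemma}

\begin{proof}
If $\val=1$, take $v_i=\sgn\xi_i$ for $i\in\cN$ and follow a winning strategy at the other indices.

Let $\val\le\frac12$. Put $z_i=\sgn(v_i+\chi_i\xi_i)$, with $\sgn0=1$. Then
\[
\varphi_i-\tfrac12v_i^2=\tfrac12-\tfrac12(v_i-z_i)^2+\chi_iz_i\xi_i.
\]
Replacing $v$ by $z$ in the clause terms changes their sum by at most $\eta M|v-z|\le\frac12|v-z|^2+\eta/8$. Hence
\[
\Phi\le\tfrac N2+\sum_{i\in\cN}|\xi_i|+\eta M+\tfrac\eta8-\Big(2\eta\,\mathbf 1_{\{z\text{ violates the formula}\}}+2\sum_{i\in\cN,\ z_i\ne\sgn\xi_i}|\xi_i|\Big).
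\]
Let $z'_i=\sgn\xi_i$ for $i\in\cN$, and $z'_i=z_i$ otherwise. With probability at least $\frac12-N\eta\ge\frac14$, the sequence $z'$ violates the formula and all $|\xi_i|\ge\eta$. On this event the bracket is at least $2\eta$, whether or not $z=z'$. Taking expectations proves the claim.
\end{proof}

\begin{lemma}\label{selector}
Let $\zeta_1,\dots,\zeta_s$ be independent standard normal variables and $\mu=\E\max_j\zeta_j$. For $y\in\R^s$ and $S>0$,
\[
0\le\E\max_j(S\zeta_j+sy_j)-S\mu-\sum_jy_j\le2s^4|y|_\infty^2/S.
\]
\end{lemma}

\begin{proof}
The index maximizing $\zeta_j$ is uniformly distributed, and choosing it yields the expectation $S\mu+\sum_jy_j$. Another index gains at most $2s|y|_\infty$. It gains nothing unless $|\zeta_i-\zeta_j|\le2s|y|_\infty/S$ for some $i<j$. The density of $\zeta_i-\zeta_j$ is below $\frac12$, so this event has probability at most $s^3|y|_\infty/S$.
\end{proof}

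Set $\vartheta=\eta/(72s^2)$, $S=4s^4/\vartheta$ and $\cR_*=S\mu+\Phi_*$. The number $\cR_*$ can be computed to any inverse polynomial accuracy in polynomial time, by numerical integration. For deterministic vector functions $b,\sigma,g$ and a scalar control $u$, which we always take to vanish after $\tau$, define
\begin{equation}\label{reward}
Y(t)=\int_0^tbu\,dr+\int_0^t\sigma\,dW,\qquad
\cR(u,\tau)=\E\ip{g(\tau)}{Y(\tau)}-\tfrac12\|u\|^2.
\end{equation}

\begin{proposition}\label{linear}
One can construct in polynomial time rational piecewise linear functions $b,\sigma,g$, with norms and Lipschitz constants bounded by an integer $\beta=\mathrm{poly}(s)$, with the following properties. If $\val=1$, then $\cR(u,\tau)\ge\cR_*$ for some pair with $\|u\|^2=N$. If $\val\le\frac12$, then $\cR(u,\tau)\le\cR_*-\eta/4$ for all pairs.
\end{proposition}

\begin{proof}
Divide $[0,1]$ into $12s^2$ equal slots, and let $\psi_k$ be the tent function of height $6s$ on the $k$-th slot. These functions are orthonormal, and the first $2N+s$ slots lie in $[0,\frac13]$. Choose $b$ and $\sigma$, with components $\psi_k$ or $0$, so that $Y(t)=(v,\xi,\zeta)$ for $t\ge\frac13$, where
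\[
\xi_i=\int_0^1\psi_{2i-1}dW,\quad v_i=\int_0^1\psi_{2i}u\,dt\quad(i\le N),\qquad\zeta_j=\int_0^1\psi_{2N+j}dW\quad(j\le s).
\]
Lemma \ref{game} applies, with $\cG_i$ the $\sigma$-field at the end of slot $2i$. The vector $\zeta$ is independent of $(v,\xi)$. Write
\[
\max_j(S\zeta_j+s\varphi_j)=\max_{k\le3s}\ip{g_k}{(v,\xi,\zeta)}
\]
with rational vectors $g_k$. Let $g(\frac13+\frac{k-1}{6s})=g_k$. Interpolate linearly between these times, and keep $g$ constant before the first and after the last.

If $\val=1$, take the signs $v_i$ of Lemma \ref{game} and $u=\sum_iv_i\psi_{2i}$. This control is adapted. Stop at the time corresponding to a maximizing $k$, which is known at time $\frac13$. Lemma \ref{selector}, applied conditionally on $(v,\xi)$, gives $\cR\ge\cR_*$.

Let $\val\le\frac12$ and take any pair. Replacing $\tau$ by $\tau\vee\frac13$ does not change $\cR$, because $g$ is constant on $[0,\frac13]$ and $Y$ is a martingale after $\tau$. Now $g(\tau)$ is a convex combination of the $g_k$, and $\int_0^1u^2dt\ge|v|^2$. By Lemma \ref{selector},
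\[
\cR(u,\tau)\le S\mu+\E\Phi+\vartheta\,\E(|v|^2+|\xi|^2).
\]
From $|\varphi_j|\le|v|+|\xi|$ we get $\E\Phi\le2s^2-\frac14\E|v|^2$. So $\E(|v|^2+|\xi|^2)\le9s^2-4\E\Phi$. Since $\Phi_*>3\eta/8$, Lemma \ref{game} gives
\[
\cR(u,\tau)\le S\mu+(1-4\vartheta)\E\Phi+\eta/8\le\cR_*-\eta/4.\qedhere
\]
\end{proof}

\begin{theorem}\label{hardness}
\begin{enumerate}
\item[\textup{(i)}] For every $L\ge1$, Problem \textup{(GAP)} is PSPACE-complete under polynomial-time reductions.
\item[\textup{(ii)}] Under ETH, there is $c'>0$ such that no deterministic algorithm solves it in time $\mathrm{poly}(|\cI|/\e)\,2^{\e^{-c'}}$.
\item[\textup{(iii)}] The same decision problem is PSPACE-hard for constant rational coefficients, when the norm bounds in \textup{(H1)} are replaced by the bound $1/\e$ on all entries of the data.
\end{enumerate}
All three lower bounds hold with $m=1$, $D_1=0$, $Q_1=0$, $R_1=1$, an idle second stage, and additive noise, in the sense that $C_1X_1$ is deterministic and independent of the control.
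\end{theorem}

\begin{proof}
(i) Membership in PSPACE follows from Theorem \ref{algorithm}(i). For hardness, put $\kappa=\eta/(16\beta^2(N+1))$. Take $X_1=(X^0,X')$ with $X^0$ scalar, $x=(1,0)$, and, for a control $\widetilde u$,
\[
dX^0=0,\qquad dX'=\beta^{-1}\big(b\widetilde u\,dt+\kappa\sigma X^0dW\big),\qquad
G_1(t)=\kappa\beta\begin{pmatrix}\beta&-g(t)^T\\-g(t)&\beta I\end{pmatrix}.
\]
Since $|g|\le\beta$ and $2\kappa\beta^2\le1$, this is a $1$-instance. For $\widetilde u=\kappa u$ we have $X'=\kappa Y/\beta$, and so
\[
J(x;\kappa u,\tau)=\kappa\beta^2-2\kappa^2\cR(u,\tau)+\kappa^3\E|Y(\tau)|^2,\qquad\E|Y(\tau)|^2\le2\beta^2(1+\|u\|^2).
\]
Put $V_*=\kappa\beta^2-2\kappa^2\cR_*$ and $\e=\kappa^2\eta/8$. By Proposition \ref{linear}, $V(x)\le V_*+\e$ if $\val=1$, and $V(x)\ge V_*+4\e$ if $\val\le\frac12$. Any rational $\gamma$ within $\e$ of $V_*+2\e$ completes the reduction, and $1/\e=\mathrm{poly}(s)$.

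(ii) Take $\cN=\varnothing$, so that $\val\in\{0,1\}$ records satisfiability. There are $O(N^3)$ distinct clauses, so $|\cI|/\e\le N^a$ for an absolute constant $a$ and all $N\ge2$. With $c'=1/(2a)$, the excluded algorithm would solve 3-SAT in time $\mathrm{poly}(N)2^{\sqrt N}$.

(iii) Extend $b,\sigma,g$ to $2\pi$-periodic functions with the same bounds. Fej\'er means, with rounded coefficients, give real trigonometric polynomials
\[
\widetilde b=\sum_{|k|\le F}\widehat b_ke^{\mathrm ikt},\qquad
\widetilde\sigma=\sum_{|k|\le F}\widehat\sigma_ke^{\mathrm ikt},\qquad
\widetilde g=\sum_{|k|\le F}\widehat g_ke^{\mathrm ikt}
\]
that are uniformly within $\delta\le1$ of $b,\sigma,g$. The coefficients have rational real and imaginary parts, and both $F$ and the computing time are $\mathrm{poly}(s/\delta)$. Define $\widetilde Y$ and $\widetilde\cR$ by \eqref{reward} with these functions. Then
\[
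|\widetilde\cR-\cR|\le\delta(2\beta+1)(1+\|u\|),\qquad
\widetilde\cR\le(\beta+1)^2(1+\|u\|)-\tfrac12\|u\|^2.
\]
The last expression is negative for $\|u\|\ge4(\beta+1)^2$. Choose $\delta=1/\mathrm{poly}(s)$ so that $|\widetilde\cR-\cR|\le\eta/32$ whenever $\|u\|\le4(\beta+1)^2+N$. Then Proposition \ref{linear} holds for $\widetilde\cR$, with the bounds $\cR_*-\eta/32$ and $\cR_*-7\eta/32$.

As the state, take the real and imaginary parts of $c=(c_k)_{|k|\le2F}$ and $Z=(U_k,\Xi_k)_{|k|\le F}$, where
\[
dc_k=\mathrm ikc_k\,dt,\qquad dU_k=(-\mathrm ikU_k+u)\,dt,\qquad d\Xi_k=-\mathrm ik\Xi_k\,dt+c_0\,dW,
\]
with $c_k(0)=1$ and $Z(0)=0$. This system has constant coefficients. We have $c_k=e^{\mathrm ikt}$, $c_kU_k=\int_0^te^{\mathrm ikr}u\,dr$ and $c_k\Xi_k=\int_0^te^{\mathrm ikr}dW$. Therefore
\[
\ip{\widetilde g(t)}{\widetilde Y(t)}=\mathrm{Re}\sum_{|j|,|k|\le F}c_{j+k}\big[(\widehat g_j^{\,T}\widehat b_k)U_k+(\widehat g_j^{\,T}\widehat\sigma_k)\Xi_k\big]=\ip{Hc}{Z}
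\]
for a constant rational matrix $H$, whose norm is at most an integer $\rho=\mathrm{poly}(s)$. Let $G_1$ be the matrix of the nonnegative form
\[
\kappa^{-1}\rho^2|c|^2-2\ip{Hc}{Z}+\kappa|Z|^2,\qquad\text{now with }\kappa=\frac\eta{8(2F+1)(N+1)}.
\]
Here $|c|^2=4F+1$ is constant, and $\E|Z(\tau)|^2\le(2F+1)(1+\|u\|^2)$. Put $V_*=\kappa^{-1}\rho^2(4F+1)-2\cR_*$. As in (i), $V(x)\le V_*+3\eta/16$ if $\val=1$, and $V(x)\ge V_*+7\eta/16$ if $\val\le\frac12$. Finally, choose $1/\e=\mathrm{poly}(s)$ larger than $16/\eta$ and than all entries of the data, and $\gamma$ within $\e$ of $V_*+\eta/4$.
\end{proof}

Thus, unless $\mathrm P=\mathrm{PSPACE}$, no method can approximate the value in time polynomial in $|\cI|/\e$, whether or not it is built on Riccati equations.

\section{Multi-Dimensional Cases with Constant Coefficients}

We turn to the exact question of whether a deterministic time is optimal. By the theorem of Davis, Putnam, Robinson and Matiyasevich \cite{Ma}, there is a polynomial $\mathsf D(a,y)$, $y\in\R^l$, with integer coefficients, such that membership in
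\[
\mathcal A=\big\{a\in\mathbb N\bigm|\mathsf D(a,n)=0\text{ for some }n\in\mathbb Z^l\big\}
\]
is undecidable. We first turn this into a sign question, by a device of Richardson \cite{Ri}. It is known that the constant $\pi$ can be avoided in such arguments \cite{La}; we include the short proof of the version needed here.

Let $\Lambda=q(1+a^2+|y|^2)^q$. Take the integer $q$ so large that $(1+|y|)/\Lambda\le1$ and
\begin{equation}\label{near}
|y'-y|_\infty\le(1+|y|)/\Lambda\quad\Longrightarrow\quad|\mathsf D(a,y')-\mathsf D(a,y)|\le\tfrac12
\end{equation}
for all $a,y$. This is possible because the gradient of $\mathsf D$ has polynomial growth. For $w=(p,y,z)\in\R\times\R^l\times\R^l$ put
\[
H_a(w)=4\mathsf D(a,y)^2+4(p-3)^2+\Lambda^2\Big[\sin^2p+\sum_{i=1}^l\big(\sin^2z_i+(z_i-py_i)^2\big)\Big].
\]

\begin{lemma}\label{rich}
The function $H_a$ takes a value below $1$ if and only if $a\in\mathcal A$. It always takes values above $1$.
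\end{lemma}

\begin{proof}
For the last claim take $p=0$. If $\mathsf D(a,n)=0$, then $H_a(\pi,n,\pi n)=4(\pi-3)^2<1$.

Conversely, let $H_a(p,y,z)<1$. Recall that $\mathrm{dist}(t,\pi\mathbb Z)\le2|\sin t|$. Since $|p-3|<\frac12$, we get $|p-\pi|<2/\Lambda$. Also $|z_i-\pi n_i|<2/\Lambda$ for some integers $n_i$, and $|z_i-py_i|<1/\Lambda$. Hence $\pi|y_i-n_i|<(2|y_i|+3)/\Lambda$. By \eqref{near} and $|\mathsf D(a,y)|<\frac12$, the integer $\mathsf D(a,n)$ is zero.
\end{proof}

Next we let one Brownian path supply all $k=2l+1$ variables. Define
\[
f_a(w)=\big(H_a(w)-1\big)\prod_{i<j}(w_i-w_j)^2,\qquad
F_a(t)=\int_{0<r_1<\dots<r_k<t}f_a\big(W(r_1),\dots,W(r_k)\big)\,dr.
\]

\begin{lemma}\label{sign}
Let $t>0$. If $a\notin\mathcal A$, then $F_a(t)\ge0$. If $a\in\mathcal A$, then $\mathbb P(F_a(t)<0)>0$. In both cases $\mathbb P(F_a(t)>0)>0$.
\end{lemma}

\begin{proof}
Points with distinct coordinates are dense. So by Lemma \ref{rich}, $f_a$ always takes positive values, and it takes negative values exactly when $a\in\mathcal A$.

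Suppose that $f_a(w)\ne0$. Replace $W$ by the step function equal to $w_j$ on $((j-1)t/k,\,jt/k]$. The integrand vanishes if two of the $r_i$ lie in the same interval, so the integral equals $(t/k)^kf_a(w)$. By bounded convergence, some continuous path starting at $0$ gives an integral of the same sign. The same is true of all paths uniformly close to it, and these have positive Wiener measure.
\end{proof}

\begin{theorem}\label{undecidable}
There exist a single MLQ problem with constant rational coefficients, $B_1=D_1=0$, $Q_1,G_1,R_1>0$ and an idle second stage, and a vector $x(a)$ of integer polynomials in $a$, with the following properties.
\begin{enumerate}
\item[\textup{(i)}] If $a\notin\mathcal A$, the times $0$ and $1$ are both optimal for $x(a)$.
\item[\textup{(ii)}] If $a\in\mathcal A$, no deterministic time is optimal for $x(a)$.
\end{enumerate}
Hence, for this problem, no algorithm decides from a rational initial state whether some deterministic time is optimal, or whether one of the times $0$ and $1$ is optimal.
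\end{theorem}

\begin{proof}
We first realize $F_a$ by a linear system. Regard $f_a$ as a polynomial in $a$, the $w_i$ and their sines, and let $\bar q$ be its degree. Let $e(y)$, $y\in\R$, be the vector of the functions $y^p\sin^iy\cos^jy$ with $0\le p\le\bar q$ and $i+j\le2$. Then $e(0)$ is an integer vector, and $e'$ is an integer matrix times $e$. Moreover,
\[
f_a(w)=\sum_{i=0}^{\bar q}a^i\,\ip{\phi_i}{e(w_1)\otimes\dots\otimes e(w_k)}
\]
with integer tensors $\phi_i$. Put
\[
L_0=1,\qquad L_j(t)=\int_0^tL_{j-1}(r)\otimes e(W(r))\,dr,\qquad Y_j=L_j\otimes e(W)^{\otimes(k-j)}\quad(0\le j\le k).
\]
Differentiating the last $k-j$ factors of $Y_j$ with respect to $W$ amounts to applying a constant integer matrix $\Theta_j$. With $Y_{-1}=0$, It\^o's formula gives
\[
dY_j=\big(Y_{j-1}+\tfrac12\Theta_j^2Y_j\big)dt+\Theta_jY_j\,dW,\qquad F_a(t)=\sum_ia^i\ip{\phi_i}{Y_k(t)}.
\]
Let $Z(t)$ collect the vectors $a^it^pY_j(t)$ for $0\le i\le\bar q$, $0\le p\le2$ and $0\le j\le k$. Then
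\[
dZ=A_0Z\,dt+C_1Z\,dW,\qquad Z(0)=x(a),
\]
where $A_0$ and $C_1$ are rational and independent of $a$, and $x(a)$ is a vector of integer polynomials. One coordinate of $Z$ is identically $1$, and $t(1-t)F_a(t)$ is a fixed linear form in $Z(t)$. So $t(1-t)F_a(t)=\ip{G_0Z(t)}{Z(t)}$ for a fixed rational symmetric matrix $G_0$.

It remains to make the weights positive. Put $X_1=e^{-\lambda t}Z$ and $A_1=A_0-\lambda I$. Choose positive integers $\lambda,\rho$ so large that
\[
Q_1=-\rho\,(A_1+A_1^T+C_1^TC_1)>0,\qquad G_1=G_0+\rho I>0.
\]
Take $m=1$ and $R_1=1$, so that the zero control is optimal for every $\tau$. By It\^o's formula,
\[
\E\Big[\rho|X_1(\tau)|^2+\int_0^\tau\ip{Q_1X_1}{X_1}dt\Big]=\rho|x(a)|^2.
\]
Therefore
\[
V^\tau(x(a))=\rho|x(a)|^2+\E\big[e^{-2\lambda\tau}\tau(1-\tau)F_a(\tau)\big].
\]

We now apply Lemma \ref{sign}. If $a\notin\mathcal A$, the last expectation is nonnegative, and it vanishes for $\tau=0$ and $\tau=1$. This proves (i). Let $a\in\mathcal A$. The time equal to $\frac12$ on $\{F_a(\frac12)<0\}$ and to $1$ elsewhere is strictly better than $0$ and $1$. For $r\in(0,1)$, the time equal to $1$ on $\{F_a(r)>0\}$ and to $r$ elsewhere is strictly better than $r$. This proves (ii).
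\end{proof}

After scaling $x(a)$ into the unit ball, these problems are $L$-instances for one $L$. Theorem \ref{algorithm} therefore computes their values to any accuracy, although no algorithm can tell whether the value is attained by a deterministic time.

\end{document}
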